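\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\varepsilon}
\def\vol{\mathop{\rm vol}}
\def\card{\mathop{\rm card}}
\def\pf{\noindent{\bf Proof.} }
\def\epf{\hspace*{\fill}$\Box$\bigskip}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}

\title{\bf Sharp metric entropy asymptotics in $L^q$ for Riemann-Liouville operators and homogeneous Sobolev balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1\le p,q\le\infty$ and $\beta>\max\{0,1/p-1/q\}$. We prove that the image of the unit ball of $L^p[0,1]$ under the Riemann-Liouville operator of order $\beta$ has $\eps$-entropy in $L^q[0,1]$ asymptotic to $c\,\eps^{-1/\beta}$, for some $c\in(0,\infty)$. The remainder is at most polylogarithmic if $q=\infty$. If $q<\infty$, it is at most the square root of the main term, up to logarithms. This covers the Strassen balls of all Riemann-Liouville processes in all $L^q$-norms. We also prove a Weyl-type law for homogeneous Sobolev and H\"older balls, normalized by vanishing moments, on bounded Lipschitz domains of $\R^d$ in the whole range of compact embedding. The limiting constants are estimated but not evaluated.
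\end{abstract}

\noindent{\em MSC: 41A46, 47B06, 46E35, 60G15.}

\section{Introduction}

The metric entropy of a class of functions is the amount of information needed to describe each of its members to a given accuracy. It is the worst-case counterpart of functional quantization, where the error is averaged over the law of a stochastic process. We recall both problems.

Let $(E,\|\cdot\|)$ be a real Banach space and $n\in\N$. The $n$th quantization error of an $E$-valued random vector $X$ and the $n$th entropy number of a totally bounded set $K\subset E$ are
\begin{equation}
e_n(X):=\inf_{\alpha}\Big(\E\min_{a\in\alpha}\|X-a\|^2\Big)^{1/2},\qquad
e_n(K):=\inf_{\alpha}\,\sup_{f\in K}\,\min_{a\in\alpha}\|f-a\|,
\end{equation}
where $\alpha$ runs through the subsets of $E$ with at most $n$ points. The $\eps$-entropy $H(K,\eps)$ is the natural logarithm of the least number of closed balls of radius $\eps$ which cover $K$. We write $\sim$ when a ratio tends to $1$. For $c,\beta\in(0,\infty)$,
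\begin{equation}
H(K,\eps)\sim c\,\eps^{-1/\beta}\ \mbox{ as }\eps\to0
\quad\Longleftrightarrow\quad
e_n(K)\sim\Big(\frac{c}{\log n}\Big)^{\beta}\ \mbox{ as }n\to\infty .
\end{equation}

Let $B_p$ be the closed unit ball of $L^p=L^p([0,1],dt)$. The Riemann-Liouville operator of order $\beta$ and the associated fractional Sobolev ball are
\begin{equation}
R_\beta g(t):=\frac1{\Gamma(\beta)}\int_0^t(t-u)^{\beta-1}g(u)\,du,\qquad K_{\beta,p}:=R_\beta(B_p).
\end{equation}
The set $K_{\beta,p}$ is totally bounded in $L^q$ provided that
\begin{equation}\label{range}
1\le p,q\le\infty,\qquad \beta>\max\{0,\,1/p-1/q\}.
\end{equation}
Its entropy then has the order $\eps^{-1/\beta}$. Estimates of this kind go back to Kolmogorov and Tikhomirov \cite{KT} and to Birman and Solomyak \cite{BS}; see \cite{ET} for the general theory. The case $p=2$ has a probabilistic meaning. For $\rho>0$ and a Brownian motion $W$, the unit ball of the Cameron-Martin space (the Strassen ball) of the Riemann-Liouville process $X^\rho_t=\int_0^t(t-u)^{\rho-1/2}dW_u$ is
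\[
U_\rho=\Gamma(\rho+1/2)\,K_{\rho+1/2,\,2}.
\]

Much less is known about sharp asymptotics. There are two explicit results.

\begin{Thm}\label{known}
{\rm(a) (\cite{KT})} In $L^\infty$, one has $H(K_{1,\infty},\eps)\sim(\log2)\,\eps^{-1}$.

\noindent{\rm(b) (\cite{LP})} In $L^2$, one has $H(K_{\beta,2},\eps)\sim(\beta/\pi)\,\eps^{-1/\beta}$ for every $\beta>1/2$.
\end{Thm}

Part (a) rests on an optimal net of zigzag functions. Luschgy and Pag\`es obtain part (b) from their entropy formula for ellipsoids \cite{LP2} and the singular values of $R_\beta$ \cite{VG}. They deduce that, in $L^2$,
\begin{equation}\label{link}
e_n(X^\rho)\sim\Big(\frac{\log n}{\rho}\Big)^{1/2}e_n(U_\rho)\ \mbox{ as }n\to\infty .
\end{equation}
Precise results are also available for certain ellipsoids in sequence spaces \cite{AB}. They do not carry over to $L^q$, because the isomorphisms between function spaces and sequence spaces lose constants. For the Strassen ball of Brownian motion in the supremum norm, Kuelbs and Li \cite{KL} (see also \cite{LS}) proved
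\begin{equation}\label{KLbound}
\frac{(2-\sqrt3)\pi}{4}\le\liminf_{\eps\to0}\eps H(U_{1/2},\eps)\le\limsup_{\eps\to0}\eps H(U_{1/2},\eps)\le\pi .
\end{equation}
To our knowledge, even in this example it was not known whether the limit exists.

We prove that $\eps^{1/\beta}H(K_{\beta,p},\eps)$ converges in the whole range (\ref{range}), with a remainder estimate. We also prove the corresponding limit theorem for homogeneous Sobolev and H\"older balls on bounded Lipschitz domains of $\R^d$. There the domain enters the limit only through its volume.

Self-similarity and subadditivity have been used before to prove the existence of small ball constants \cite{LiL,LSi} and of quantization constants \cite{DS}. For $p=q=\infty$ and integer $\beta$, such an argument applies to the entropy with little change. In general there are two further difficulties. First, for $p<\infty$ a function may spread its norm very unevenly, so that its restrictions to equal subintervals must be coded at different resolutions. In dimension one we avoid this by cutting at points which depend on the function, in the spirit of \cite{BS}. In higher dimensions we show that an uneven spread makes the function strictly cheaper to code. Second, subadditivity bounds the remainder from one side only. For the other side we recover a covering of a set from a covering of its Cartesian square.

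Section 2 treats the Riemann-Liouville operators, with and without weights. Section 3 deals with domains of $\R^d$. In Section 4 we return to quantization and estimate the constants.

Throughout, $p'$ is the exponent conjugate to $p$, and
\begin{equation}
\gamma:=\beta+\frac1q-\frac1p>0,\qquad \frac1\sigma:=\beta+\frac1q,\qquad \vartheta:=\frac\sigma p\in[0,1).
\end{equation}
Since $\gamma\sigma=1-\vartheta$, H\"older's inequality gives, for $m_j,a_j\ge0$,
\begin{equation}\label{holder}
\sum_j(m_j^\gamma a_j)^\sigma\le\Big(\sum_jm_j\Big)^{1-\vartheta}\|(a_j)\|_{\ell^p}^\sigma .
\end{equation}
We shall also use the volume bound: a ball of radius $r$ in a normed space of dimension $D$ is covered by at most $(1+2r/\delta)^D$ balls of radius $\delta$.

\section{Riemann-Liouville operators}

In this section $E=L^q$ and $K=K_{\beta,p}$. The letter $C$ denotes positive constants which depend only on $\beta,p,q$. Set $\nu:=1$ if $\beta\in\N$ and $\nu:=3$ otherwise.

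\begin{Thm}\label{main}
Assume (\ref{range}). There is a constant $c=c(\beta,p,q)\in(0,\infty)$ such that, as $\eps\to0$,
\[
H(K_{\beta,p},\eps)=c\,\eps^{-1/\beta}+
\begin{cases}
O\big(\log^\nu(1/\eps)\big)&\mbox{if }q=\infty,\\[2pt]
O\big(\eps^{-1/(2\beta)}\log^{\nu/2}(1/\eps)\big)&\mbox{if }q<\infty .
\end{cases}
\]
In particular, $e_n(K_{\beta,p})\sim(c/\log n)^\beta$ as $n\to\infty$.
\end{Thm}

It is convenient to work with the nondecreasing functions
\[
h(t):=H(K,t^{-\beta}),\qquad \ell(t):=\log^\nu(2+t).
\]
For $t\ge1$ one has $\ell(Ct^C)\le C'\ell(t)$ and $\sum_{j\ge0}2^{-j}\ell(2^jt)\le C\ell(t)$.

The first lemma says that the influence of the past on a fractional integral is cheap to describe. A related estimate is used in \cite{BL}.

\begin{Lem}\label{memory}
Let $Ag(u):=\int_0^1(u+v)^{\beta-1}g(v)\,dv$ for $u\in(0,1]$. Then, in $L^q$,
\[
H(A(B_p),\delta)\le C\ell(1/\delta),\qquad 0<\delta\le1 .
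\]
\end{Lem}

\pf If $\beta\in\N$, then $A(B_p)$ is a bounded set of polynomials of degree less than $\beta$, and the volume bound applies.

In general, put $\eta:=\min\{\beta-1/p,1/2\}$, so that $\eta+1/q>0$. For $g\in B_p$,
\[
|(Ag)'(u)|\le C\big\|(u+\cdot)^{\eta-1-1/p'}\big\|_{L^{p'}(0,\infty)}\le Cu^{\eta-1}.
\]
By Minkowski's integral inequality, for $0<\tau\le1$,
\begin{equation}\label{origin}
\|Ag-Ag(\tau)\|_{L^q(0,\tau)}\le C\int_0^\tau u^{\eta-1+1/q}\,du\le C\tau^{\eta+1/q}.
\end{equation}
Taking $\tau=1$ shows that $A(B_p)$ is bounded in $L^q$.

Let $m\in\N$ and $0\le j<m$. On the complex disc with centre $3\cdot2^{-j-2}$ and radius $2^{-j-1}$, the function $Ag$ is holomorphic and bounded by $C2^j$. Hence on $[2^{-j-1},2^{-j}]$ it differs from its Taylor polynomial of degree $2m-1$ by at most $C2^{j-2m}\le C2^{-m}$. On $(0,2^{-m})$ use (\ref{origin}). Thus, for some $m\le C\log(2+1/\delta)$, the bounded set $A(B_p)$ lies within distance $\delta/2$ of a space of dimension $2m^2+1$. The volume bound completes the proof. \epf

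Equip $E^M$ with the $\ell^q$-sum norm. For $\theta=(\theta_1,\dots,\theta_M)$ with $\theta_j>0$ and $\sum_j\theta_j=1$, set
\[
K_\theta:=\theta_1^{1/\sigma}K\times\dots\times\theta_M^{1/\sigma}K\subset E^M .
\]
The next lemma transfers coverings from $K_\theta$ to $K$ and back.

\begin{Lem}\label{cut}
Let $0<\delta\le1$.

\noindent{\rm(a)} There is a family of at most $\exp(CM\ell(1/\delta))$ $1$-Lipschitz maps $J:E^M\to E$ such that every point of $K$ is within distance $M\delta$ of a point of some $J(K_\theta)$.

\noindent{\rm(b)} There is a family of at most $\exp(CM\ell(1/\delta))$ $1$-Lipschitz maps $J:E\to E^M$ such that every point of $K_\theta$ is within distance $M\delta$ of a point of some $J(K)$.
\end{Lem}

\pf On an interval $I=[x,x+l]\subset[0,1]$ write
\begin{equation}\label{split}
R_\beta g=R_\beta(g{\bf 1}_I)+R_\beta(g{\bf 1}_{[0,x]}).
\end{equation}
We call the two summands the local term and the memory term. Identify $L^q(I)$ with $E$ by the isometry $f\mapsto l^{1/q}f(x+l\,\cdot)$. Then the local terms with $\|g\|_{L^p(I)}\le a$ form exactly the set $l^\gamma aK$. The memory term equals $A\tilde g(\cdot-x)/\Gamma(\beta)$, where $\tilde g(v)=g(x-v){\bf 1}_{\{v\le x\}}$. By Lemma \ref{memory}, the memory terms of the functions $g\in B_p$ have a $\delta/3$-net in $L^q(I)$ with at most $\exp(C\ell(1/\delta))$ points.

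(b) Cut $[0,1]$ into intervals $I_j$ of lengths $\theta_j$. This identifies $E$ with $E^M$. Since $\gamma+1/p=1/\sigma$, every point of $K_\theta$ is the vector of local terms of some $g$ with $\|g\|_{L^p(I_j)}\le\theta_j^{1/p}$ for all $j$. Such a $g$ lies in $B_p$. Take for $J$ the translations which subtract a point of the above net on each $I_j$.

(a) Let $g\in B_p$ and $w(I):=(|I|^\gamma\|g\|_{L^p(I)})^\sigma$. We claim that there are points $0=x_0\le\dots\le x_M=1$ with
\[
w([x_{j-1},x_j])\le\theta_j,\qquad j=1,\dots,M .
\]
If $p=\infty$, take $x_j-x_{j-1}=\theta_j$. If $p<\infty$, choose $x_1,\dots,x_{M-1}$ successively as large as possible. Then either $x_{M-1}=1$ or, by continuity, equality holds for every $j<M$. In the second case the inequality for $j=M$ follows from (\ref{holder}).

Choose an integer $Q\le C\delta^{-1/\gamma}$ with $Q^{-\gamma}\sup_{f\in K}\|f\|\le\delta/3$, and divide $[0,1]$ into $Q$ equal cells. Let $I_j$ be the union of the cells contained in $[x_{j-1},x_j]$. There are at most $(Q+1)^{2M}$ possible tuples $(I_1,\dots,I_M)$. Fewer than $M$ cells are left over, and on each of them the local term has norm at most $\delta/3$. The local term on $I_j$ lies in $\theta_j^{1/\sigma}K$, since $K$ is convex and contains $0$.

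Let $J$ place the $j$th coordinate isometrically on $I_j$, or drop it if $I_j$ is empty, and then add a net point for the memory term on each $I_j$ and each leftover cell. The number of these maps is as stated. The total error is at most $M\delta/3+2M\delta/3$. \epf

\begin{Pro}\label{limit}
The limit $c:=\lim_{t\to\infty}h(t)/t$ exists in $(0,\infty)$. Moreover, for $t,t_1,t_2\ge1$,
\begin{align}
h(t_1+t_2)&\le h(t_1)+h(t_2)+C\ell(t_1+t_2),\label{sub}\\
h(t)&\ge ct-C\ell(t).\label{lower}
\end{align}
\end{Pro}

\pf Let $t=t_1+t_2$ and $\theta_j=t_j/t$. The set $\theta_j^{1/\sigma}K$ is covered by $e^{h(t_j)}$ balls of radius $\theta_j^{1/\sigma}t_j^{-\beta}=\theta_j^{1/q}t^{-\beta}$. Hence $H(K_\theta,t^{-\beta})\le h(t_1)+h(t_2)$. Lemma \ref{cut}(a) with $2\delta=\beta t^{-\beta-1}\le(t-1)^{-\beta}-t^{-\beta}$ gives
\[
h(t-1)\le h(t_1)+h(t_2)+C\ell(t).
\]
The same inequality for the pair $(t-1,2)$ gives $h(t)\le h(t-1)+C\ell(t)$. This proves (\ref{sub}).

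Now fix any $t\ge1$. Repeated doubling yields $h(2^jt)\le2^j(h(t)+C\ell(t))$ for all $j\ge0$. Expanding $m\in\N$ in base $2$, we obtain
\[
h(mt)\le m\,(h(t)+C\ell(t))+C(1+\log m)\,\ell(mt).
\]
Since $h$ is monotone, $\limsup_{u\to\infty}h(u)/u\le(h(t)+C\ell(t))/t$. Thus the limit exists, is finite and satisfies (\ref{lower}).

To see that $c>0$, let $P:E\to\R^M$ take the averages over $M$ equal subintervals. On the corresponding step functions, $PR_\beta$ is a triangular matrix with diagonal entries $M^{-\beta}/\Gamma(\beta+2)$. The set $P(K)$ contains the image of $[-1,1]^M$ under this matrix. The image under $P$ of a ball of radius $\eps$ lies in an $\ell^1$-ball of radius $M\eps$, whose volume is $(2M\eps)^M/M!\le(2e\eps)^M$. Therefore $H(K,\eps)\ge M$ for $\eps=M^{-\beta}/(e^2\Gamma(\beta+2))$. \epf

Proposition \ref{limit} shows that, for $0<\delta\le1$, the set $K$ has a $\delta$-net $S_\delta\subset K$ with
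\begin{equation}\label{net}
1+\log\card(S_\delta)\le C\delta^{-1/\beta}.
\end{equation}
For the upper estimate of the remainder we need the greedy covering lemma of Lov\'asz \cite{Lo} and Chv\'atal \cite{Ch}. The relation between coverings, their fractional versions and Cartesian powers was studied by McEliece and Posner \cite{MP}.

\begin{Lem}\label{greedy}
Let $S$ be a finite set and $\cal B$ a family of sets with weights $w(B)>0$. Assume that for every probability measure $\mu$ on $S$ some $B\in\cal B$ satisfies $w(B)\le N\mu(B)$. Then $S$ is covered by members of $\cal B$ of total weight at most $N(1+\log\card(S))$.
\end{Lem}

\pf Apply the hypothesis to the uniform distribution on the $m$ points not yet covered. The chosen set contains $i\ge1$ of them and has weight at most
\[
\frac{Ni}m\le N\Big(\frac1m+\dots+\frac1{m-i+1}\Big).
\]
Repeat until no point is left. \epf

\noindent{\bf Proof of Theorem \ref{main}.} In view of (\ref{lower}), it remains to bound $h(t)-ct$ from above for $t\ge1$.

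\smallskip
{\sc Step 1: the case $q=\infty$.} For $\theta=(1/2,1/2)$ we have $K_\theta=2^{-\beta}K^2$. By Lemma \ref{cut}(b) and (\ref{sub}), the set $K^2$ is covered by $N$ balls of radius $(t+1)^{-\beta}$, where
\[
\log N\le h(2t+4)+C\ell(t)\le h(2t)+C\ell(t).
\]
Let $\mu$ be a finitely supported probability measure on $K$. One of these balls has $\mu\otimes\mu$-measure at least $1/N$. It is a product of two balls of $E$, and one of the two has $\mu$-measure at least $N^{-1/2}$. Apply Lemma \ref{greedy} with unit weights to $S_\delta$, where $\delta=t^{-\beta}-(t+1)^{-\beta}$, and enlarge the radii by $\delta$. By (\ref{net}),
\[
2h(t)\le h(2t)+C\ell(t).
\]
Iteration gives $h(t)\le2^{-j}h(2^jt)+C\ell(t)$ for all $j$. Letting $j\to\infty$, we get $h(t)\le ct+C\ell(t)$.

\smallskip
{\sc Step 2: coverings with variable radii.} From now on $q<\infty$. Put $k:=\beta q$ and $\lambda_t:=ct^{k+1}/k$. Define the $t$-weight of a ball of radius $r$ as $\exp(\lambda_tr^q)$. If $r\le C$, increasing $r$ by $Ct^{-k-1}$ multiplies this weight by at most a constant.

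Let $Z(t)$ be the infimum of the total $t$-weights of the finite coverings of $K$ by balls of arbitrary radii. Balls of radius $t^{-\beta}$ show that
\begin{equation}\label{Ztriv}
\log Z(t)\le h(t)+ct/k .
\end{equation}
Hence every ball in a covering of $t$-weight at most $2Z(t)$ has a radius $r$ with
\begin{equation}\label{radius}
r^q\le Ct^{-k}.
\end{equation}
We claim that
\begin{equation}\label{Zbound}
\log Z(t)\le(1+1/k)\,ct+C\ell(t).
\end{equation}

Take a covering of $K$ of $2t$-weight at most $2Z(2t)$. Apply Lemma \ref{cut}(b) with $\theta=(1/2,1/2)$ and $\delta=t^{-k-1}$. Since $K^2=2^{1/\sigma}K_\theta$ and $2^{q/\sigma}\lambda_t=\lambda_{2t}$, we obtain a covering of $K^2$ whose $t$-weight $N$ satisfies
\[
\log N\le\log Z(2t)+C\ell(t).
\]
The indicator of the ball of $E^2$ with centre $(y,y')$ and radius $r$ is bounded, at the point $(f,f')$, by
\[
e^{\lambda_tr^q}\,e^{-\lambda_t\|f-y\|^q}\,e^{-\lambda_t\|f'-y'\|^q}.
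\]
Let $\mu$ be a probability measure on $S_\delta$. Integrating with respect to $\mu\otimes\mu$ and summing over the covering, we find $y\in E$ with
\[
N^{-1/2}\le\int e^{-\lambda_t\|f-y\|^q}\mu(df)=\int_0^\infty e^{-x}\,\mu\{f:\lambda_t\|f-y\|^q\le x\}\,dx .
\]
Put $x_0:=\log(2N^{1/2})\le Ct$. The range $x>x_0$ contributes at most $N^{-1/2}/2$. So the integrand is at least $1/(2x_0N^{1/2})$ for some $x\le x_0$. In other words, there is a ball $B$ of radius at most $C$ whose $t$-weight is at most $2x_0N^{1/2}\mu(B)$.

Apply Lemma \ref{greedy} to $S_\delta$, enlarge the radii by $\delta$ and use (\ref{net}). This yields
\[
2\log Z(t)\le\log Z(2t)+C\ell(t).
\]
Iterating as in Step 1 and using (\ref{Ztriv}) proves (\ref{Zbound}).

\smallskip
{\sc Step 3: return to a fixed radius.} We show that, for $M\in\N$ and $u\ge1$,
\begin{equation}\label{power}
H(K^M,M^{1/q}u^{-\beta})\le cMu+CM\ell(u)+Cu .
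\end{equation}
For each level $v\in\N$ fix a covering ${\cal B}_v$ of $K$ of $v$-weight $Z_v\le2Z(v)$. Given $(f_1,\dots,f_M)\in K^M$, choose for all $j$ and $v$ a ball of ${\cal B}_v$ containing $f_j$. Start with all coordinates at level $1$. Raise their levels by one unit at a time, in cyclic order. Stop as soon as the radii $r_j$ of the current balls satisfy
\[
\sum_{j=1}^Mr_j^q\le Mu^{-k}.
\]
This happens eventually, by (\ref{radius}). The tuple of centres is then within distance $M^{1/q}u^{-\beta}$ of $(f_1,\dots,f_M)$. It remains to count the tuples of balls at which the procedure can stop.

At most $Z_1^M$ tuples arise from an immediate stop. Otherwise the first $i\ge1$ coordinates are at some level $v+1$ and the others are at level $v$. The stopping condition failed one step earlier, so (\ref{radius}) gives
\[
v\le Cu\qquad\mbox{and}\qquad\sum_jr_j^q\ge Mu^{-k}-Cv^{-k}.
\]
Fix $(v,i)$. Since $\lambda_v\le\lambda_{v+1}$, the sum of $\exp(\lambda_v\sum_jr_j^q)$ over all tuples in ${\cal B}_{v+1}^{\,i}\times{\cal B}_v^{M-i}$ is at most $Z_{v+1}^iZ_v^{M-i}$. By (\ref{Zbound}), the logarithm of the number of stopping tuples is therefore at most
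\[
cM\Big((1+1/k)\,v-\frac{v^{k+1}}{k\,u^k}\Big)+CM\ell(u)+Cu .
\]
The expression in large brackets is maximal at $v=u$, where it equals $u$. There are at most $CuM$ pairs $(v,i)$, and (\ref{power}) follows.

Finally, take $M=\lceil(t/\ell(t))^{1/2}\rceil$, $u=(t+1)/M$ and $\theta_j=1/M$. The left side of (\ref{power}) equals $H(K_\theta,(t+1)^{-\beta})$. Lemma \ref{cut}(a) with $M\delta=t^{-\beta}-(t+1)^{-\beta}$ gives
\[
h(t)\le ct+CM\ell(t)+Ct/M\le ct+C\,(t\,\ell(t))^{1/2}.
\]
This completes the proof. \epf

We turn to weighted operators. For an operator $T:L^p\to L^q$ write $e_n(T):=e_n(T(B_p))$. For $\beta=1$ and suitable weights, Lifshits and Linde \cite{LL} showed that the integral below governs the entropy numbers up to constant factors.

\begin{Thm}\label{weights}
Assume (\ref{range}). Let $\varphi\in L^a$ and $\psi\in L^b$, where $a\ge q$, $b\ge p'$ and $1/a+1/b<\gamma$. If $a=\infty$ assume that $\varphi$ is continuous on $[0,1]$, and likewise for $\psi$ if $b=\infty$. Then the operator $T:L^p\to L^q$, $Tg=\varphi\,R_\beta(\psi g)$, satisfies
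\[
\lim_{n\to\infty}(\log n)^\beta e_n(T)=c(\beta,p,q)^\beta\Big(\int_0^1|\varphi\psi|^{1/\gamma}dt\Big)^\gamma .
\]
\end{Thm}

\pf Let $\overline\Delta(T)$ and $\underline\Delta(T)$ be the upper and lower limits of $(\log n)^\beta e_n(T)$. Use the inequality $e_{nm}(T)\le e_n(T')+e_m(T-T')$ with $m=\lceil n^\eta\rceil$, $\eta>0$. For $\Delta=\overline\Delta$ and for $\Delta=\underline\Delta$, it gives
\begin{equation}\label{perturb}
\overline\Delta(T-T')\le\eta^{\beta+1}\quad\Longrightarrow\quad\Delta(T)\le(1+\eta)^\beta(\Delta(T')+\eta).
\end{equation}
By Lemma \ref{memory}, finitely many memory terms therefore affect neither limit.

Suppose first that $\varphi$ and $\psi$ take constant values $\varphi_j$ and $\psi_j$ on the intervals $I_j$ of a finite partition. Discard the memory terms in (\ref{split}). Up to isometries, what remains of $T$ is the diagonal operator with blocks $w_jR_\beta$, where $w_j=|\varphi_j\psi_j|\,|I_j|^\gamma$. It acts from an $\ell^p$-sum of copies of $L^p$ to an $\ell^q$-sum of copies of $L^q$, and zero blocks may be omitted. Put
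\[
w:=\Big(\sum_jw_j^{1/\gamma}\Big)^\gamma=\Big(\int_0^1|\varphi\psi|^{1/\gamma}dt\Big)^\gamma .
\]
The case $w=0$ is clear. If $w>0$, the same diagonal operator arises from $wR_\beta$ by cutting $[0,1]$ into intervals of lengths $(w_j/w)^{1/\gamma}$. Hence $\overline\Delta(T)=\underline\Delta(T)=c^\beta w$.

For general weights, define $1/\tilde p=1/p+1/b$ and $1/\tilde q=1/q-1/a$. The triple $(\beta,\tilde p,\tilde q)$ satisfies (\ref{range}), and $T$ factors through $R_\beta:L^{\tilde p}\to L^{\tilde q}$. Thus
\[
\overline\Delta(T)\le c(\beta,\tilde p,\tilde q)^\beta\,\|\varphi\|_{L^a}\|\psi\|_{L^b}.
\]
Approximate $\varphi$ in $L^a$ and $\psi$ in $L^b$ by step functions, and let $T_m$ be the corresponding operators. The last estimate and bilinearity give $\overline\Delta(T-T_m)\to0$. The products of the step functions converge to $\varphi\psi$ in $L^{1/\gamma}$, since $1/a+1/b<\gamma$. Now apply (\ref{perturb}) in both directions. \epf

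\section{Sobolev and H\"older balls on domains}

Let $d\in\N$ and $s>0$, and put $\beta:=s/d$. Fix a norm on the relevant space of tensors. For an open set $\Omega\subset\R^d$ define
\[
|f|_\Omega:=\|\nabla^sf\|_{L^p(\Omega)}\quad\mbox{if }s\in\N,
\]
\[
|f|_\Omega:=\Big\|\frac{\nabla^{[s]}f(x)-\nabla^{[s]}f(y)}{|x-y|^{s-[s]+d/p}}\Big\|_{L^p(\Omega\times\Omega)}\quad\mbox{if }s\notin\N,
\]
where $[s]$ is the integer part of $s$. Let $\Pi$ be the space of polynomials of degree less than $s$. For a bounded connected Lipschitz domain $\Omega$, the homogeneous Sobolev ball is
\begin{equation}
U(\Omega):=\Big\{f\in W^{s,p}(\Omega):\ |f|_\Omega\le1,\ \int_\Omega fP\,dx=0\mbox{ for all }P\in\Pi\Big\}.
\end{equation}
For $p=\infty$ it is a H\"older ball. The moment conditions only serve to fix the polynomial part of $f$. Adding a bounded subset of $\Pi$ to $U(\Omega)$ does not affect the following result.

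\begin{Thm}\label{weyl}
Let $1\le p,q\le\infty$ and $s/d>\max\{0,1/p-1/q\}$. There is a constant $c\in(0,\infty)$, depending only on $d,s,p,q$ and the tensor norm, such that for every bounded connected Lipschitz domain $\Omega\subset\R^d$ one has, in $L^q(\Omega)$,
\[
e_n(U(\Omega))\sim\vol(\Omega)^{s/d+1/q-1/p}\Big(\frac c{\log n}\Big)^{s/d}\ \mbox{ as }n\to\infty .
\]
\end{Thm}

Set
\[
h_\Omega(t):=H\big(U(\Omega),\vol(\Omega)^\gamma t^{-\beta}\big).
\]
This function is unchanged when $\Omega$ is translated or dilated. We have to show that $h_\Omega(t)/t$ tends to a limit $c\in(0,\infty)$ which does not depend on $\Omega$.

Two classical facts will be used. First, for the unit cube $Q=(0,1)^d$, the ratio $h_Q(t)/t$ stays between two positive constants as $t\to\infty$ (\cite{KT}, \cite{BS}, \cite[Section 3.3]{ET}). Second, by the Poincar\'e inequality and the extension theorem (\cite{St}, \cite{DVS}), the elements of $U(\Omega)$ have extensions which form a bounded subset of $W^{s,p}(\R^d)$. Such a set is totally bounded in $L^q$ of any bounded region. We also note that, by definition,
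\begin{equation}\label{super}
\big\|(|f|_{\Omega_j})_j\big\|_{\ell^p}\le|f|_\Omega\quad\mbox{for disjoint open sets }\Omega_j\subset\Omega .
\end{equation}

The following lemma assembles nets from pieces. It is essential that its constant does not depend on the number of pieces.

\begin{Lem}\label{glue}
Let $\Omega_1,\dots,\Omega_M$ be bounded connected Lipschitz domains, not necessarily disjoint, with union $G$. Let ${\cal F}\subset L^q(G)$ be totally bounded and $1\le S\le2$. Assume that every $f\in\cal F$ belongs to $W^{s,p}(\Omega_j)$ for all $j$ and that numbers $x_j(f)$ are given with
\[
\big(\vol(\Omega_j)^\gamma|f|_{\Omega_j}\big)^\sigma\le x_j(f),\qquad\sum_jx_j(f)\le S .
\]
Then, for $t\ge M$,
\[
H\Big({\cal F},\big(S+\tfrac{2M}t\big)t^{-\beta}\Big)\le\sup_{f\in\cal F}\sum_{j=1}^Mh_{\Omega_j}\big(tx_j(f)+1\big)+H({\cal F},M^{-\beta})+CM\log\frac{2t}M,
\]
where $C$ depends only on $d$ and $s$.
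\end{Lem}

\pf Put $t_j:=[tx_j(f)]+1$. These are positive integers with $\sum_jt_j\le St+M\le3t$. So there are at most $\binom{[3t]}M\le(3et/M)^M$ possible vectors $(t_j)$. Fix one of them.

On $\Omega_j$, the function $f$ is the sum of an element of $\Pi$ and an element of
\[
(t_j/t)^{1/\sigma}\vol(\Omega_j)^{-\gamma}\,U(\Omega_j).
\]
This set has a net with $\exp(h_{\Omega_j}(t_j))$ points and radius $(t_j/t)^{1/q}t^{-\beta}$. Fix a partition of $G$ into Borel sets $G_j\subset\Omega_j$, and let $V$ be the space of functions which agree on each $G_j$ with an element of $\Pi$. Patching the net points gives at most $\exp(\sum_jh_{\Omega_j}(t_j))$ functions $y$. For one of them and some $P\in V$,
\[
\|f-y-P\|\le(S+M/t)\,t^{-\beta}\le3M^{-\beta}.
\]

Choose also a point $z$ of a fixed minimal $M^{-\beta}$-net of $\cal F$ with $\|f-z\|\le M^{-\beta}$. Given $y$ and $z$, the function $P$ lies in a subset of $V$ of diameter at most $8M^{-\beta}$. By the volume bound, this subset is covered by at most
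\[
\big(1+16(t/M)^{\beta+1}\big)^{M\dim\Pi}
\]
balls of radius $(M/t)t^{-\beta}$. Multiplying the numbers of choices proves the lemma. \epf

The next lemma is the key point. Suppose that one resolution is better than the asymptotically worst one. A piece carrying about the average share of the norm is coded at that resolution. Every other piece gains from the strict concavity of $a\mapsto a^\vartheta$. We use the convention $a^0=1$.

\begin{Lem}\label{tangent}
Let $h:(0,\infty)\to[0,\infty)$ be nondecreasing, and let $c\in(0,\infty)$ satisfy
\[
\liminf_{t\to\infty}h(t)/t<c,\qquad\limsup_{t\to\infty}h(t)/t\le c .
\]
Then there are $c'\in(0,c)$ and $C'<\infty$ such that, for arbitrarily large values of $\tau$,
\begin{equation}\label{tan}
h(\tau a^\vartheta+1)\le c'\tau\,(1-\vartheta+\vartheta a)+C'\qquad\mbox{for all }a\ge0 .
\end{equation}
\end{Lem}

\pf There are $\eta\in(0,1)$ and $c_1\in(0,c)$ such that $h((1+2\eta)\tau)\le c_1(1-\eta)\tau$ for arbitrarily large $\tau\ge1/\eta$. If $\vartheta=0$ or $|a-1|\le\eta$, then $\tau a^\vartheta+1\le(1+2\eta)\tau$ and $1-\vartheta+\vartheta a\ge1-\eta$. In these cases (\ref{tan}) holds with $c_1$ in place of $c'$.

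Let $\vartheta>0$. The ratio $a^\vartheta/(1-\vartheta+\vartheta a)$ is continuous, is less than $1$ for $a\ne1$, and tends to $0$ at infinity. So it is bounded by some $\zeta<1$ on $\{|a-1|\ge\eta\}$. Choose $c_2\in(c,c/\zeta)$ and $C'\ge0$ with $h(x+1)\le c_2x+C'$ for all $x\ge0$. Then $c':=\max\{c_1,\zeta c_2\}$ has the required property. \epf

\noindent{\bf Proof of Theorem \ref{weyl}.} Put $c:=\limsup_{t\to\infty}h_Q(t)/t\in(0,\infty)$.

\smallskip
{\sc Step 1: the cube.} Suppose that $\liminf h_Q(t)/t<c$, and take $c',C',\tau$ from Lemma \ref{tangent}. Divide $Q$ into $M=m^d$ equal open cubes $Q_j$. For $f\in U(Q)$ put $a_j:=M|f|_{Q_j}^p$ if $p<\infty$, and $a_j:=1$ if $p=\infty$. By (\ref{super}), $\sum_ja_j\le M$.

Lemma \ref{glue} applies to $U(Q)$ with $x_j=a_j^\vartheta/M$, $S=1$ and $t=\tau M$. Since $H(U(Q),M^{-\beta})=h_Q(M)\le CM$, it gives together with (\ref{tan})
\[
h_Q\big((1+2/\tau)^{-1/\beta}\tau m^d\big)\le m^d\big(c'\tau+C'+C\log(2\tau)\big).
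\]
Let $m\to\infty$. As $h_Q$ is monotone and $(m+1)^d\sim m^d$, we get
\[
c\,(1+2/\tau)^{-1/\beta}\tau\le c'\tau+C'+C\log(2\tau).
\]
This is false for large $\tau$. Hence $h_Q(t)/t\to c$.

\smallskip
{\sc Step 2: the upper limit for $\Omega$.} We may assume that $\vol(\Omega)=1$. Consider the open cubes $Q_j$ of a fine grid which meet $\Omega$. Those not contained in $\Omega$ will be called boundary cubes. Their total volume $v$ tends to $0$ with the mesh.

Let $\cal F$ consist of the extensions of the elements of $U(\Omega)$, restricted to $\bigcup_jQ_j$. Apply (\ref{holder}) and (\ref{super}) separately to the inner cubes and the boundary cubes. For $f\in\cal F$ this gives
\[
\sum_j\big(\vol(Q_j)^\gamma|f|_{Q_j}\big)^\sigma\le S:=1+C_\Omega\,v^{1-\vartheta}.
\]
For a fixed grid with $S\le2$, Lemma \ref{glue} and Step 1 yield
\[
H\big(U(\Omega),(S+o(1))\,t^{-\beta}\big)\le cSt+o(t)\ \mbox{ as }t\to\infty .
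\]
Letting $v\to0$, we obtain $\limsup h_\Omega(t)/t\le c$.

\smallskip
{\sc Step 3: the lower limit for $\Omega$.} Now assume that $\Omega\subset Q$, and put $\omega:=\vol(\Omega)$. Suppose that $\liminf h_\Omega(t)/t<c$. By Step 2, Lemma \ref{tangent} applies to $h_\Omega$ and provides $c',C',\tau$.

Take a fine grid in $Q$. Up to a null set, $Q$ is covered by $\Omega$, the cubes disjoint from $\Omega$, and the boundary cubes. For $f\in U(Q)$ put $a:=|f|_\Omega^p/\omega$ if $p<\infty$, and $a:=1$ if $p=\infty$. Put also
\[
y:=\omega(1-\vartheta+\vartheta a)\ge(1-\vartheta)\omega .
\]
Assign to $\Omega$ the number $x_0:=\omega a^\vartheta\le y$, and to each of the cubes the number $x_j:=(\vol(Q_j)^\gamma|f|_{Q_j})^\sigma$. By (\ref{holder}) and (\ref{super}), the sum of the $x_j$ over the cubes disjoint from $\Omega$ is at most
\[
(1-\omega)^{1-\vartheta}(1-a\omega)^\vartheta\le1-y .
\]
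The sum over the boundary cubes is at most $v^{1-\vartheta}$.

Apply Lemma \ref{glue} to $U(Q)$ with $S=1+v^{1-\vartheta}$ and $t=\tau/\omega$, and let $\tau\to\infty$. Using (\ref{tan}) for $\Omega$ and Step 1 for all cubes, we find
\[
c\,S^{-1/\beta}\le\sup_{f\in U(Q)}\big(c'y+c(1-y)+c\,v^{1-\vartheta}\big)\le cS-(c-c')(1-\vartheta)\omega .
\]
As $v\to0$ we have $S\to1$, which gives a contradiction. \epf

\noindent{\bf Remark.} Theorem \ref{weyl} concerns the homogeneous seminorm without boundary conditions. No assertion is made about balls defined by norms with lower order terms, or about zero boundary values.

\section{Quantization and the size of the constants}

We return to the interval $[0,1]$. Condition (\ref{range}) holds for every $q$ when $p=2$ and $\beta>1/2$. So Theorem \ref{main} applies to all Riemann-Liouville processes.

\begin{Cor}
For every $\rho>0$ and $1\le q\le\infty$ one has, in $L^q$,
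\[
e_n(U_\rho)\sim\Gamma(\rho+1/2)\Big(\frac{c(\rho+1/2,2,q)}{\log n}\Big)^{\rho+1/2}\ \mbox{ as }n\to\infty .
\]
\end{Cor}

For $q=\infty$ the centres may be taken in $C[0,1]$. Indeed, a bounded equicontinuous set has continuous upper and lower envelopes, and their mean is an optimal centre.

Dereich and Scheutzow \cite{DS} proved that $(\log n)^{1/2}e_n(W)$ has a limit in $(0,\infty)$, both in $L^q$ for $1\le q<\infty$ and in $C[0,1]$. Consequently, for Brownian motion the relation (\ref{link}) persists in each of these spaces, with a constant that may depend on the space.

There is a second link with quantization, valid in the whole range (\ref{range}). It is a minimax statement in the spirit of \cite{MP}.

\begin{Pro}
Assume (\ref{range}). Let $\bar e_n$ be the supremum of $e_n(X)$ in $L^q$ over all random vectors $X$ with values in $K_{\beta,p}$. Then
\[
\bar e_n\sim\Big(\frac{c(\beta,p,q)}{\log n}\Big)^\beta\ \mbox{ as }n\to\infty .
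\]
\end{Pro}

\pf Clearly $\bar e_n\le e_n(K_{\beta,p})$. Fix $\eta\in(0,1)$ and put $\delta=\eta(\log n)^{-\beta}$. By Markov's inequality, every probability measure on $S_\delta$ gives mass at least $\eta'$ to a union of $n$ balls of radius $(1+\eta)\bar e_n$, where $\eta'>0$ depends only on $\eta$. One of these balls has mass at least $\eta'/n$. Lemma \ref{greedy} and (\ref{net}) give
\[
e_m(K_{\beta,p})\le(1+\eta)\bar e_n+\delta\qquad\mbox{for }m=\lceil C_\eta\,n\log n\rceil .
\]
Since $\log m\sim\log n$, the assertion follows from Theorem \ref{main} on letting $\eta\to0$. \epf

Finally we estimate the constants. The Hilbert space value $\beta/\pi$ is a lower bound whenever $p\le q$, and it is correct to first order for large $\beta$. For Brownian motion we narrow the interval $[0.21\ldots,\,3.14\ldots]$ in (\ref{KLbound}).

\begin{Pro}
{\rm(a)} If (\ref{range}) holds and $p\le q$, then $c(\beta,p,q)\ge\beta/\pi$.

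\noindent{\rm(b)} Uniformly in $p,q\in[1,\infty]$, one has $c(\beta,p,q)=\beta/\pi+O(1)$ as $\beta\to\infty$.

\noindent{\rm(c)} In the supremum norm,
\[
0.76\ldots=\Big(\frac\pi{2e}\Big)^{1/2}\le\lim_{\eps\to0}\eps H(U_{1/2},\eps)=c(1,2,\infty)\le\frac\pi2=1.57\ldots
\]
\end{Pro}

\pf (a) and (b). Put $\kappa(\beta,p,q):=(\pi c(\beta,p,q)/\beta)^\beta$. This quantity is nonincreasing in $p$ and nondecreasing in $q$. By Theorem \ref{known}(b), $\kappa(\beta,2,2)=1$ for $\beta>1/2$. We have $R_{\beta_1+\beta_2}=R_{\beta_2}R_{\beta_1}$ and $e_{n_1n_2}(T_2T_1)\le e_{n_1}(T_1)e_{n_2}(T_2)$. Taking $\log n_i\sim\beta_ix$ with $x\to\infty$, we get
\[
\kappa(\beta_1+\beta_2,p,q)\le\kappa(\beta_1,p,r)\,\kappa(\beta_2,r,q)
\]
whenever both triples on the right satisfy (\ref{range}). With $D:=\kappa(1,1,2)\,\kappa(1,2,\infty)$ it follows that
\[
1=\kappa(\beta+2,2,2)\le D\,\kappa(\beta,p,q),
\]
and that $\kappa(\beta,p,q)\le D\,\kappa(\beta-2,2,2)=D$ for $\beta\ge3$. This proves (b).

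For (a) we take powers, as in \cite{CT}. For every $m\in\N$,
\[
1\le D\,\kappa(m\beta,p,p)\le D\,\kappa(\beta,p,p)^m .
\]
Hence $\kappa(\beta,p,q)\ge\kappa(\beta,p,p)\ge1$.

(c) As $f$ runs through $U_{1/2}=K_{1,2}$, its increments over $M$ equal subintervals fill the Euclidean ball of radius $M^{-1/2}$ in $\R^M$. So the vectors $(f(j/M))_{1\le j\le M}$ fill a set of the same volume. Comparison with cubes of side $2\eps$ gives
\[
H(U_{1/2},\eps)\ge M\log\frac{(2\pi e)^{1/2}}{2M\eps}-O(\log M).
\]
The choice $M\sim(\pi/2e)^{1/2}/\eps$ proves the lower bound.

For the upper bound we use the following two standard facts, as in \cite{KL}. For $f\in U_{1/2}$ and $\lambda>0$,
\[
\P(\|W-\lambda f\|_\infty\le\lambda\eps)\ge e^{-\lambda^2/2}\,\P(\|W\|_\infty\le\lambda\eps),
\]
and $-\log\P(\|W\|_\infty\le x)\sim\pi^2/(8x^2)$ as $x\to0$. Take $\lambda^2=\pi/(2\eps)$ and integrate over $f$. By Fubini's theorem, every probability measure on $S_{\eps^2}$ gives mass at least $\exp(-(\pi/2+o(1))/\eps)$ to some ball of radius $\eps$. Lemma \ref{greedy} and (\ref{net}) then yield $H(U_{1/2},\eps+\eps^2)\le(\pi/2+o(1))/\eps$. \epf

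We do not know the exact value of $c(1,2,\infty)$, nor whether the remainder in Theorem \ref{main} is polylogarithmic for all $q<\infty$ as well.

\end{document}
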